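# Fully Polynomial Convex Relaxations for Nonconvex Quadratic Programs with a Fixed Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F\subset R^n$ be defined by $m$ normalized quadratic inequalities, one of which describes the unit ball. We construct a convex set that contains $\mathcal F$ and lies in the convex hull of the points violating no inequality by more than $\epsilon$. It is built from $(1/\epsilon)^{\mathrm{poly}(m)}$ ellipsoids, a number independent of $n$, by intersections and convex hulls. Hence, for every fixed $m$, a single semidefinite, second-order cone or linear program of size polynomial in $n$ and $1/\epsilon$ is accurate in this sense for all linear objective functions. No sparsity, hidden convexity or constraint qualification is assumed. For linear programs we also show that a power of $1/\epsilon$ is necessary in general, and that the exponent in such a bound must grow polynomially with $m$.

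**Key words.** Nonconvex Quadratic Program, Semidefinite Program, Convex Hull, Convex-Quadratic Valid Inequality, Extended Formulation

## 1 Introduction.

We write $|x|$ for the Euclidean norm, $B$ for the closed unit ball of $R^n$, co for the convex hull, $\mathbf 1$ for the vector of ones, and $X\bullet Y$ for the trace inner product of symmetric matrices. The *quadratic part* of a function $x^TQx+d^Tx+c$ is the symmetric matrix $Q$. We study the QP (quadratic program)

$$\text{Minimize } c^Tx \text{ subject to } x\in\mathcal F, \tag{1}$$

where $\mathcal F\equiv\mathcal F(0)$ and

$$\mathcal F(\epsilon)\equiv\{x\in R^n : q_k(x)\le\epsilon\ (k=1,\dots,m)\},\qquad q_k(x)\equiv\begin{pmatrix}1\\x\end{pmatrix}^TP_k\begin{pmatrix}1\\x\end{pmatrix}. \tag{2}$$

The symmetric matrices $P_k$ may be dense and may have any number of negative eigenvalues.

Fujie and Kojima [13] showed that, under an interior point condition, the closure of the projected SDP (semidefinite programming) relaxation of (1) is cut out by the convex inequalities among the nonnegative combinations of the constraints. They pointed out that this set differs from co $\mathcal F$ in general, and that it depends on the representation of $\mathcal F$. This leaves the question of how large a convex program must be in order to come close to co $\mathcal F$.

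Exact descriptions are known in special cases. Yıldıran [23] treated two strict inequalities. Dey, Muñoz and Serrano [12] and Blekherman and Dunbar [10] treated three under additional hypotheses. The results of [9, 21] allow more inequalities, under hidden convexity or eigenvalue multiplicity assumptions. Scheiderer's examples [20] rule out exact SDP descriptions in general.

Successive convex relaxations [15] and the moment hierarchy [16] converge to co $\mathcal F$. But the $k$th moment relaxation has matrices of order $\binom{n+k}{k}$, and its general error bounds require $k$ to grow as the tolerance decreases. The linear programs of Bienstock and Muñoz [8] have size polynomial in $n$ and $1/\epsilon$ when the treewidth is bounded, which excludes even one dense constraint. For fixed $m$, algebraic algorithms solve (1) to a given tolerance in polynomial time [5, 14, 7]. They do not provide a convex formulation, and a polynomial-time algorithm does not imply that a small one exists [18].

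The purpose of this paper is to construct, for every fixed $m$, a relaxation of size polynomial in both $n$ and $1/\epsilon$ that lies between co $\mathcal F$ and co $\mathcal F(\epsilon)$. We assume only a ball constraint and a normalization. To our knowledge, no such construction was available even for three arbitrary inequalities. It rests on two facts:

- the combinations of the constraints that have $O(m)$ negative eigenvalues cut out a subset of co $\mathcal F$, and
- after a disjunction with a number of terms depending only on $m$, the volume of a simplex of feasible Lagrange multipliers can be doubled.

Several tools are borrowed. The link between solvability and the index of combinations of quadratic forms is developed in [1]. Disjunctions along eigenvectors appear in [19], and determinant doubling in [2]. We use Maurey's sampling argument [17], Balas's description of unions [3], and the polyhedral approximation of the ball in [6]. The alternation of intersections and convex hulls follows Yannakakis's use of communication protocols [22]. See [4] for approximations of general convex bodies.

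Section 2 states the main theorem. Sections 3 and 4 establish the two facts above. Section 5 contains the proof of the theorem, and Section 6 discusses its scope.

## 2 Main Theorem.

**Condition 2.1** $q_1(x)=|x|^2-1$, and every $P_k$ has spectral norm at most 1. ∎

Any QP with a known bound on its feasible region can be brought to this form by scaling and adding one constraint.

By an *ellipsoid* we mean a set $\{x:\varphi(x)\le0\}$ with $\varphi$ a strictly convex quadratic function; it may be a point or empty. An *ellipsoidal formula of length $L$* is an expression formed from $L$ ellipsoids, counted with repetition, by the operations $K_1\cap K_2$ and $\mathrm{co}(K_1\cup K_2)$. We call a convex set $K$ an *$\epsilon$-relaxation* if

$$\mathrm{co}\,\mathcal F\subseteq K\subseteq\mathrm{co}\,\mathcal F(\epsilon). \tag{3}$$

In that case, for every $c$, the minimum of $c^Tx$ over $K$ lies between its minima over $\mathcal F(\epsilon)$ and over $\mathcal F$.

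**Theorem 2.2 (main theorem)** *There are absolute constants $C,c_*>0$ such that the following hold.*

1. *Suppose that Condition 2.1 holds and $0<\epsilon\le1/2$. Put $L\equiv(1/\epsilon)^{Cm^{15}}$. Then some ellipsoidal formula of length at most $L$ is an $\epsilon$-relaxation. It is the projection of a set described by linear equations and at most $L$ second-order cone constraints of dimension $1+n$, and hence by at most $L$ linear matrix inequalities of order $1+n$.*

2. *Under the same assumptions, some $\epsilon$-relaxation is the projection of a polyhedron with at most $nL$ variables and inequalities.*

3. *There are instances satisfying Condition 2.1 for which every polyhedron that projects onto an $\epsilon$-relaxation has at least*

   *(a) $c_*\epsilon^{-1/8}$ inequalities, for one instance with $m=91$, $n=54$ and all sufficiently small $\epsilon$;*

   *(b) $2^{c_*\sqrt m}$ inequalities, for arbitrarily large $m$, with $n\le m$ and $\epsilon=1/(4m^{3/2})$.* ∎

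The proof is in Section 5.

## 3 Inequalities with Few Negative Eigenvalues.

The combinations with no negative eigenvalue, used in [13], define a superset of the convex hull. Allowing a few negative eigenvalues reverses the inclusion.

**Lemma 3.1** *Let $g$ be a vector of $N$ quadratic functions $g_k$ on $R^n$ with quadratic parts $Q_k$, one of which is positive definite. Suppose that $\lambda^Tg(y)\le0$ for every $\lambda\ge0$ such that $\sum_k\lambda_kQ_k$ has at most $2N$ negative eigenvalues. Then $g(y+z)\le0$ and $g(y-z)\le0$ for some $z$.*

*Proof:* Let $Z$ be the orthogonal complement of the $N$ gradients $\nabla g_k(y)$, and put $Q(z)\equiv(z^TQ_kz)_k$. For $z\in Z$ we have $g(y\pm z)=g(y)+Q(z)$.

Let $(\cdot)_+$ denote the componentwise positive part. The function $|(g(y)+Q(z))_+|^2$ is continuously differentiable and coercive. Let $z$ minimize it over $Z$, and put $\lambda\equiv(g(y)+Q(z))_+$. Differentiating along the ray through $z$ gives $\lambda^TQ(z)=0$. Hence $\lambda^Tg(y)=|\lambda|^2$.

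If $u\in Z$ and $z^TQ_ku=0$ for all $k$, then $Q(z+\sqrt t\,u)=Q(z)+tQ(u)$ for $t\ge0$. Minimality gives $\lambda^TQ(u)\ge0$. These vectors $u$ form a subspace of codimension at most $2N$, so $\sum_k\lambda_kQ_k$ has at most $2N$ negative eigenvalues. The hypothesis now yields $|\lambda|^2\le0$. ∎

## 4 Duality.

Assume Condition 2.1 and $0<\epsilon\le1/2$. Put $\delta\equiv\epsilon/8$ and $N\equiv m+2$. Vectors in $R^N$ are indexed by $0,1,\dots,m+1$. The following parameters depend only on $m$:

$$\rho\equiv\frac1{100},\quad \eta\equiv\frac{\rho}{8N^{3/2}},\quad \sigma\equiv\frac{\rho}{4N^2},\quad \gamma\equiv\frac\rho N,\quad W\equiv\frac{3N}{\sigma^2},\quad \tau\equiv\frac{\gamma}{\sqrt W},\quad S\equiv\left\lceil\Big(\frac{8W}\gamma\Big)^2\right\rceil. \tag{4}$$

Let $\mathcal L$ be the set of affine functions $\ell(x)=c^Tx+c_0$ with $|c|\le1$ and $|c_0|\le2$ that are positive on $\mathcal F(\delta)$. We want one family of convex inequalities from which every $\ell\in\mathcal L$ can be approximately derived.

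### 4.1 Nodes.

Let $A$ be a nonsingular $N\times N$ matrix with nonnegative entries, and let $\pi$ be a quadratic function. For an affine function $\ell$, put

$$g\equiv(\ell,\ q_1-\delta,\ \dots,\ q_m-\delta,\ \pi-\delta)^T,\qquad h\equiv Ag.$$

The quadratic part $H_i$ of $h_i$ does not depend on $\ell$. We call $(A,\pi)$ a *node* if every $H_i$ is positive semidefinite. We say that $\ell$ *fits* $(A,\pi)$ if $\ell\in\mathcal L$ and

$$h_i(x)\ge-1\quad\text{for every }x\in R^n\text{ and every }i. \tag{5}$$

A pair that some $\ell$ fits is automatically a node. The node represents the piece $\mathcal F\cap\{\pi\le0\}$, and the rows of $A$ are Lagrange multipliers. When the rows are large, the constant $-1$ in (5) is negligible. We therefore measure progress by $|\det A|$.

Fix a node. The quadratic part of $q_1$ is a linear combination of the $H_i$, so $\sum_iH_i$ is positive definite. For the rest of this section we use linear coordinates in which

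$$\sum_iH_i=I.$$

These coordinates do not depend on $\ell$. We write $H_\beta\equiv\sum_i\beta_iH_i$; its spectral norm is at most $|\beta|_\infty$.

Let $a\equiv A^T\mathbf 1>0$ and $\theta_i\equiv A_{i0}/a_0$, so that $\theta\ge0$ and $\sum_i\theta_i=1$. Define

$$\varphi\equiv\sum_{k=1}^ma_kq_k+a_{m+1}\pi,\qquad M\equiv\sum_i(h_i+1)=N+a_0\ell+\varphi-\delta\sum_{k\ge1}a_k, \tag{6}$$

$$G(x)\equiv\tfrac12\big(\nabla h_i(x)-\theta_i\nabla M(x)\big)_i\in R^{nN}.$$

The function $\ell$ cancels in $h_i-\theta_iM$. Thus **the affine map $G$ does not depend on $\ell$**. This allows one disjunction to serve all objective functions.

Since $\sum_i|H_ix|^2\le|x|^2$, the linear part of $G$ has norm at most 2. The quadratic part of $\varphi$ is $I$. Therefore

$$E\equiv\{x:\varphi(x)\le0\},\qquad E'\equiv\{x:\varphi(x)+N-|G(x)|^2/8\le0\}$$

are ellipsoids. The first contains the piece, and the second contains its points with $|G(x)|^2\ge8N$.

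**Lemma 4.1** *Suppose that $\ell$ fits the node.*

1. *$|G|^2\le4M$ on $R^n$.*
2. *$0\le M\le2a_0\ell$ on $E'$.*
3. *If $|\det A|>\delta^{-N}$, then $\ell>-\delta$ on $E$.*

*Proof:* If $p$ is a nonnegative quadratic function whose quadratic part is at most $I$, then

$$0\le p(x-\nabla p(x)/2)\le p(x)-|\nabla p(x)|^2/4.$$

Applying this to each $h_i+1$ and to $M$ gives $|G|\le2\sqrt M$.

On $E'$, (6) gives $M\le a_0\ell+|G|^2/8\le a_0\ell+M/2$. This is the second assertion.

If $x\in E$ and $\ell(x)\le-\delta$, then (6) gives $0\le N-\delta\sum_{i,k}A_{ik}$. The absolute value of $\det A$ is at most the product of the row sums. By the arithmetic-geometric mean inequality it is at most $\delta^{-N}$. ∎

### 4.2 The disjunction.

Fix an $\eta$-net $\mathcal N$ of the unit sphere of $R^N$, consisting of at most $(3/\eta)^N$ unit vectors. For each $b\in\mathcal N$, take orthonormal eigenvectors $z$ of $H_b$ belonging to its $\min\{n,2N^2\}$ smallest eigenvalues. Let $\mathcal D$ be the set of all the resulting unit vectors $(b_0z,\dots,b_{m+1}z)\in R^{nN}$. Then

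$$\#\mathcal D\le2N^2(3/\eta)^N.$$

Let $\Xi$ be the set of vectors $\xi$ with $|\xi|^2\le32N$ that are sums of at most $8N/\tau^2$ terms $\pm\tau d$ with $d\in\mathcal D$.

**Lemma 4.2** *If $|G(x)|^2\le8N$, then some $\xi\in\Xi$ satisfies $|d^T(G(x)-\xi)|\le\tau$ for every $d\in\mathcal D$.*

*Proof:* Start from $\xi=0$. While some $d$ violates the inequality, add $\pm\tau d$ to $\xi$, with the sign of $d^T(G(x)-\xi)$. Each step decreases $|G(x)-\xi|^2$ by at least $\tau^2$. The process stops within $8N/\tau^2$ steps, with $|\xi|\le2|G(x)|$. ∎

Let $\Gamma$ be the convex cone generated by the vectors $\beta$ such that $A^T\beta\ge0$ and $H_\beta$ has at most $2N$ negative eigenvalues. Let $\Gamma^*\equiv\{v:\beta^Tv\ge0\text{ for all }\beta\in\Gamma\}$ be its dual cone. By Carathéodory's theorem, $H_\beta$ has at most $2N^2$ negative eigenvalues for every $\beta\in\Gamma$.

The next lemma says that the combinations in $\Gamma$ almost satisfy Jensen's inequality once the functions $d^TG$ are almost fixed. All random vectors below take finitely many values.

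**Lemma 4.3** *Let $x$ be a random vector with covariance matrix $X$. Suppose that $\mathrm{Tr}\,X\le2N$ and $\mathrm{Var}(d^TG(x))\le\sigma^2$ for every $d\in\mathcal D$. Then the vector $v\equiv(H_i\bullet X)_i$ is within distance $\rho/\sqrt N$ of $\Gamma^*$.*

*Proof:* Let $\beta\in\Gamma$ be a unit vector, and choose $b\in\mathcal N$ with $|b-\beta|\le\eta$. Then $H_b$ has at most $2N^2$ eigenvalues below $-\eta$. Also $\theta^T\beta=(A^T\beta)_0/a_0\ge0$, so $\theta^Tb\ge-\eta$.

Let $\mu<-\eta$ be one of these eigenvalues, with chosen eigenvector $z$ and corresponding $d\in\mathcal D$. Then

$$d^TG(x)=(\mu-\theta^Tb)\,z^Tx+\text{constant},\qquad \mu-\theta^Tb\le\mu+\eta<0.$$

The variance bound therefore gives $|\mu+\eta|\,z^TXz\le\sigma\sqrt{z^TXz}$. Summing over these eigenvalues and using the Cauchy-Schwarz inequality, we obtain

$$(H_b+\eta I)\bullet X\ge-\sigma\sqrt{2N^2\,\mathrm{Tr}\,X}\ge-2\sigma N^{3/2}.$$

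Hence

$$\beta^Tv=H_\beta\bullet X\ge-2\sigma N^{3/2}-2\eta\,\mathrm{Tr}\,X\ge-\rho/\sqrt N.$$

The distance from $v$ to $\Gamma^*$ equals $\sup\{-\beta^Tv:\beta\in\Gamma,\ |\beta|\le1\}$, and the assertion follows. ∎

### 4.3 A new multiplier.

Fix $\xi\in\Xi$ and put $u_d(x)\equiv d^T(G(x)-\xi)$ for $d\in\mathcal D$.

**Lemma 4.4** *If $\ell$ fits the node, there are $\beta\in R^N$ and weights $w_d\ge0$ such that $A^T\beta\ge0$, $1\le|\beta|_\infty\le3$, $\sum_dw_d=W$, and*

$$\beta^Th+\sum_dw_du_d^2\ge-\rho\quad\text{on }R^n. \tag{7}$$

*Proof:* Let $\mathcal T$ be the set of pairs $(p,t)\in R^N\times R^{\mathcal D}$ such that

$$p=\mathrm E\,h(x)+As,\qquad t_d\ge\mathrm E\,u_d(x)^2\quad(d\in\mathcal D)$$

for some random vector $x$ and some $s\ge0$. Mixing distributions shows that $\mathcal T$ is convex. Let $e_i$ denote the unit coordinate vectors. We claim that at least one of the $2N$ points $(\pm\rho e_i,\sigma^2\mathbf 1)$ lies outside $\mathcal T$.

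Assume the contrary, and fix a distribution and a vector $s$ for each of these points. For $|p|_1\le\rho$, mix them with the weights

$$\frac{(\pm p_i)_+}{\rho}+\frac{1-|p|_1/\rho}{2N}.$$

The mixture represents $(p,\sigma^2\mathbf 1)$. Its mean $y(p)$, its covariance matrix $X(p)$ and its vector $s(p)$ are continuous in $p$. With $v(p)\equiv(H_i\bullet X(p))_i$, we have

$$p=h(y(p))+v(p)+As(p). \tag{8}$$

Since $M\ge0$ has quadratic part $I$,

$$\mathrm{Tr}\,X(p)\le\mathrm E\,M\le N+\mathbf 1^Tp\le2N.$$

Let $v^*(p)$ be the point of $\Gamma^*$ nearest to $v(p)$. By Lemma 4.3, the continuous map $p\mapsto v(p)-v^*(p)$ sends $\{|p|_1\le\rho\}$ into itself. By Brouwer's theorem it has a fixed point. At that point (8) becomes

$$h(y)=-v^*-As.$$

Let $\lambda\ge0$ be such that the quadratic part of $\lambda^Tg$ has at most $2N$ negative eigenvalues. Then $\lambda=A^T\beta$ with $\beta\in\Gamma$, so

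$$\lambda^Tg(y)=-\beta^Tv^*-\lambda^Ts\le0.$$

Lemma 3.1 yields a point with $g\le0$. This point lies in $\mathcal F(\delta)$ and has $\ell\le0$, contrary to $\ell\in\mathcal L$. The claim follows.

Separate the missing point weakly from $\mathcal T$ by a nonzero linear functional $(\beta,w)$. Since $s$ and $t$ can be increased freely, $A^T\beta\ge0$ and $w\ge0$. Taking constant random vectors gives

$$\beta^Th+\sum_dw_du_d^2\ge-\rho|\beta|_\infty+\sigma^2|w|_1\quad\text{on }R^n.$$

Scale so that $\max\{|\beta|_\infty,|w|_1/W\}=1$. If $|\beta|_\infty=1$, increase $w$ until $|w|_1=W$. Otherwise $|w|_1=W$, and the right side is at least $3N-\rho$. In that case replace $\beta$ by $\beta+2\cdot\mathbf 1$. By (5), this decreases the left side by at most $2N$. In both cases all the requirements hold. ∎

### 4.4 Children of a node.

The multiplier in Lemma 4.4 depends on $\ell$. We now show that it can be taken from a finite list that does not.

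Choose $d_1,\dots,d_S\in\mathcal D$ and a vector $\alpha\in\gamma\mathbb Z^N$ with $A^T\alpha\ge0$ and $1/2\le|\alpha|_\infty\le4$. Put

$$\Pi\equiv\frac1S\sum_{j=1}^Su_{d_j}^2,\qquad \pi'\equiv\pi+\frac{W}{\gamma a_{m+1}}(\Pi-\tau^2). \tag{9}$$

Let $i$ be the first index that maximizes $|\alpha_i|$. Form $A'$ by replacing row $i$ of $A$ with $\alpha^TA/(15\rho)$ and dividing the other rows by $1+\gamma$. Then $A'$ is nonnegative, and

$$|\det A'|=\frac{|\alpha_i|}{15\rho(1+\gamma)^{N-1}}\,|\det A|\ge2|\det A|. \tag{10}$$

Those pairs $(A',\pi')$ that are nodes are called the *$\xi$-children* of $(A,\pi)$.

**Lemma 4.5** *If $\ell$ fits a node, then for every $\xi\in\Xi$ it fits at least one $\xi$-child.*

*Proof:* Take $\beta$ and $w$ from Lemma 4.4. Write

$$M(x)+8N=|\omega(x)|^2,\qquad \omega(x)=(\kappa,\ x-x^\circ),\quad \kappa>0.$$

Each $u_d$ is affine, so $u_d=f_d^T\omega$ for some $f_d\in R^{1+n}$. By Lemma 4.1,

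$$u_d^2\le2|G|^2+2|\xi|^2\le8(M+8N).$$

The scalar multiples of the vectors $\omega(x)$ are dense in $R^{1+n}$. Hence $|f_d|^2\le8$.

Draw $d_1,\dots,d_S$ independently with probabilities $w_d/W$. The expected squared Frobenius distance of $S^{-1}\sum_jf_{d_j}f_{d_j}^T$ from its mean is at most $64/S$. For some outcome the distance is therefore at most $8/\sqrt S\le\gamma/W$. For this outcome,

$$W\Pi+\gamma(M+8N)\ge\sum_dw_du_d^2.$$

Since $M+8N=\mathbf 1^Th+9N$, (7) gives $(\beta+\gamma\mathbf 1)^Th+W\Pi\ge-10\rho$.

Choose $\alpha\in\gamma\mathbb Z^N$ with $\beta+\gamma\mathbf 1\le\alpha\le\beta+2\gamma\mathbf 1$. Then $1/2\le|\alpha|_\infty\le4$ and $\gamma a\le A^T\alpha\le4a$. By (5),

$$\alpha^Th+W\Pi\ge-11\rho.$$

Let $g'$ be $g$ with $\pi'$ in place of $\pi$. We have $\Pi\ge0$ and $W\tau^2/\gamma=\gamma$. Hence, for every $j$,

$$(Ag')_j=h_j+\frac{A_{j,m+1}}{a_{m+1}}\cdot\frac W\gamma(\Pi-\tau^2)\ge-1-\gamma.$$

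Since $(A^T\alpha)_{m+1}/a_{m+1}$ lies in $[\gamma,4]$, we also have

$$\alpha^TAg'\ge\alpha^Th+W\Pi-4\gamma\ge-15\rho.$$

Thus $A'g'\ge-\mathbf 1$ on $R^n$, as required. ∎

## 5 Proof of the Main Theorem.

We return to the original coordinates.

**(i)** *The formula.* The root has $\pi=0$, and its matrix has the rows $(e_k+e_1)^T/4$ for $k=0,\dots,m+1$. Its determinant is $2\cdot4^{-N}$. Condition 2.1 gives $q_k(x)\ge-1-|x|^2$, and every $\ell\in\mathcal L$ satisfies $\ell(x)\ge-9/4-|x|^2$. Hence $g_k+g_1\ge-4$ for all $k$. Thus every $\ell\in\mathcal L$ fits the root.

Generate all children repeatedly, down to depth

$$T\equiv\lceil N\log_2(4/\delta)\rceil.$$

For a node $\nu$ of depth $T$, put $K(\nu)\equiv E$. For a node of smaller depth, put

$$K(\nu)\equiv\mathrm{co}\Big(E'\ \cup\ \bigcup_{\xi\in\Xi}\Big(B\cap\bigcap_{\nu'\text{ a }\xi\text{-child of }\nu}K(\nu')\Big)\Big). \tag{11}$$

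Here $E$, $E'$ and $\Xi$ belong to $\nu$. We prove the following for every node $\nu=(A,\pi)$, by induction from depth $T$ up to the root:

$$\mathcal F\cap\{\pi\le0\}\subseteq K(\nu), \tag{12}$$

$$\ell\ge-\delta\ \text{ on }K(\nu)\ \text{ whenever }\ell\text{ fits }\nu. \tag{13}$$

At depth $T$, (12) is immediate. There (10) gives $|\det A|>\delta^{-N}$, so (13) follows from Lemma 4.1.

At a smaller depth, let $x\in\mathcal F$ with $\pi(x)\le0$. If $|G(x)|^2\ge8N$, then $x\in E'$. Otherwise take $\xi$ from Lemma 4.2. Every $\xi$-child has $\Pi(x)\le\tau^2$, and hence $\pi'(x)\le0$ by (9). By induction, $x$ belongs to the term of (11) indexed by $\xi$. This proves (12).

If $\ell$ fits $\nu$, then $\ell\ge0$ on $E'$ by Lemma 4.1. For each $\xi$, Lemma 4.5 and the induction hypothesis give a $\xi$-child $\nu'$ with $\ell\ge-\delta$ on $K(\nu')$. This proves (13).

*The accuracy.* Let $K$ be the set at the root. It contains co $\mathcal F$ by (12). For use in (ii), we derive the other inclusion in (3) from the weaker property

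$$\ell\ge-2\delta\ \text{ on }K\ \text{ for every }\ell\in\mathcal L. \tag{14}$$

If $\mathcal F(\delta)$ is empty, the constant $-1$ belongs to $\mathcal L$, and so $K$ is empty. Otherwise, for $|c|=1$ and small $t>0$, the function

$$c^Tx-\min_{y\in\mathcal F(\delta)}c^Ty+t$$

belongs to $\mathcal L$. Thus (14) gives $K\subseteq\mathrm{co}(\mathcal F(\delta)+2\delta B)$. For $x\in\mathcal F(\delta)$ and $|z|\le2\delta$,

$$q_k(x+z)\le\delta+2\sqrt{2+\delta}\,|z|+|z|^2\le8\delta=\epsilon.$$

This proves (3).

*The length.* From (4) we have $\log\#\mathcal D=O(N\log N)$, $N/\tau^2=O(N^8)$ and $S=O(N^{12})$. Both $\#\Xi$ and the number of children of a node are therefore at most

$$(2\#\mathcal D+1)^{8N/\tau^2}(\#\mathcal D)^S(9/\gamma)^N=\exp O(N^{13}\log N).$$

Since $T=O(N\log(1/\epsilon))$, the formula has length $(1/\epsilon)^{O(N^{14}\log N)}$.

*The conic description.* For a compact convex set $K$, put $K^\sharp\equiv\{0\}\cup\{(t,tx):t>0,\ x\in K\}$. Then

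$$(K_1\cap K_2)^\sharp=K_1^\sharp\cap K_2^\sharp,\qquad \big(\mathrm{co}(K_1\cup K_2)\big)^\sharp=K_1^\sharp+K_2^\sharp. \tag{15}$$

For an ellipsoid $E$, the cone $E^\sharp$ is a linear image of the second-order cone in $R^{1+n}$. The operations (15) add only linear equations and $O(n)$ variables each. Setting $t=1$ at the root gives the asserted description.

**(ii)** We first bound the sizes of the ellipsoids that matter. At every node, the entries of $A$ are at most $(27N)^T$, and $|\det A|\ge4^{-N}$. So the entries of $A$ and $A^{-1}$ are bounded in absolute value by a number $\Lambda\ge1$ with $\log\Lambda=O(NT\log N)$.

Suppose that some $\ell$ fits the node. Then

$$|x|^2-1-\delta=\sum_i(A^{-1})_{1i}h_i(x)\le\Lambda(M(x)+N).$$

On $E\cup E'$, (6) and Lemma 4.1 give

$$M(x)\le N+2a_0|\ell(x)|\le N+2N\Lambda(|x|+2).$$

Hence $E\cup E'\subseteq R_0B$ for a number $R_0=O(N\Lambda^2)$, which we take to be at least 1. An ellipsoid of the formula that is not contained in $R_0B$ thus belongs to a node that no $\ell$ fits. Replace every such ellipsoid by $B$. The proofs of (12) and (13) are unaffected.

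Ben-Tal and Nemirovski [6] proved that, for $0<\kappa\le1$, there is a polytope between $B$ and $(1+\kappa)B$ that is the projection of a polyhedron with $O(n\log(2/\kappa))$ variables and inequalities. Take $\kappa=\delta/R_0$. Using affine images of this polytope, replace each nonempty ellipsoid of the formula by a polytope that contains it and lies within distance $\delta$ of it.

The induction in (i) still gives (12). Every $\ell\in\mathcal L$ is 1-Lipschitz, so it gives (13) with $-2\delta$ in place of $-\delta$. Thus (14) holds, and (3) follows.

Homogenize the descriptions of these polytopes and use (15). Each occurrence contributes $O(n\log(2R_0/\delta))=O(nNT\log N)$ variables and inequalities. Their total is at most $nL$ if $C$ is large enough.

**(iii)** Take as variables a vector $z\in R^k$ and the entries $Z_{ij}$ $(i\le j)$ of a symmetric matrix. Impose the unit ball constraint on all the variables, together with

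$$\pm(Z_{ij}-z_iz_j)\le0\qquad(i\le j).$$

Condition 2.1 holds with $m=k(k+1)+1$ and $n=k(k+3)/2$. The region $\mathcal F$ contains $(z,zz^T)$ whenever $|z|\le1/2$. On $\mathcal F(\epsilon)$ we have

$$v^TZv-2b\,v^Tz+b^2\ge-\epsilon|v|_1^2\qquad(v\in R^k,\ b\in R). \tag{16}$$

Suppose that a polyhedron with $r-1$ inequalities projects onto an $\epsilon$-relaxation. Let $f_1(z),\dots,f_{r-1}(z)$ be its slacks at the point of least norm above $(z,zz^T)$, and put $f_r\equiv1$. These functions are nonnegative and measurable. By Farkas' lemma, as in [22], every affine function that is nonnegative on $\mathcal F(\epsilon)$ becomes a nonnegative combination of the $f_j$ when evaluated at $(z,zz^T)$.

*(a)* Let $k=9$. All constants implied by $O$ and $\Omega$ below are absolute. By (16),

$$(v^Tz-b)^2+9\epsilon=\sum_j\lambda_j(v,b)f_j(z),\qquad\lambda_j(v,b)\ge0, \tag{17}$$

for $|v|=1$, $|b|\le1/4$ and $|z|\le1/2$. For small $\epsilon$ the left side is at most 1. After discarding terms that vanish identically and scaling the others, we may assume that $\sup f_j=1$ and $\lambda_j\le1$. Extend $f_j$ by zero to $R^9$.

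Let $F_j(t)$ be the integral of $f_j$ over the hyperplane $v^Tz=t$. Its Fourier transform is $\omega\mapsto\hat f_j(\omega v)$. By Plancherel's theorem in polar coordinates, the average over unit vectors $v$ of

$$\sum_j\int_R\omega^8|\hat f_j(\omega v)|^2\,d\omega$$

is $O(r)$. Fix a $v$ for which this sum is $O(r)$. Since $\hat f_j$ is bounded, the Cauchy-Schwarz inequality gives $\int(1+|\omega|^3)|\hat f_j(\omega v)|\,d\omega=O(\sqrt r)$. So, after a change on a null set, each $F_j$ is a nonnegative $C^3$ function whose derivatives up to order three are $O(\sqrt r)$.

Integrating (17) over the hyperplanes gives

$$\sum_j\lambda_j(v,b)F_j(t)=V(t)\big((t-b)^2+9\epsilon\big)\qquad(|t|<1/2),$$

where $V(t)$ is a positive constant multiple of $(1/4-t^2)^4$. Evaluate this identity and its second derivative at $t=b$. For small $\epsilon$ we get

$$\sum_j\lambda_jF_j(b)=O(\epsilon),\qquad \sum_j\lambda_jF_j''(b)=\Omega(1).$$

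For each $b\in[-1/4,1/4]$, some $j$ therefore has $\lambda_jF_j''(b)=\Omega(1/r)$. For this $j$ we have $\lambda_j=\Omega(r^{-3/2})$, and

$$F_j''(b)=\Omega(1/r),\qquad F_j(b)=O(\epsilon r^{3/2}). \tag{18}$$

Divide $[-1/4,1/4]$ into $O(r^{3/2})$ intervals whose lengths are at most a small constant times $r^{-3/2}$. If (18) holds at a point of an interval, the bound on $F_j'''$ gives $F_j''=\Omega(1/r)$ throughout that interval. If it holds at two points $b_1,b_2$ of the interval, then

$$0\le F_j\big((b_1+b_2)/2\big)\le O(\epsilon r^{3/2})-\Omega\big((b_1-b_2)^2/r\big).$$

For a given $j$ and a given interval, the points satisfying (18) thus form a set of diameter $O(\epsilon^{1/2}r^{5/4})$. These $O(r^{5/2})$ sets cover $[-1/4,1/4]$. Hence $\epsilon^{1/2}r^{15/4}=\Omega(1)$, that is, $r=\Omega(\epsilon^{-2/15})$. This implies (a).

*(b)* Here $\epsilon\le1/(4k^3)$. For $u,v\in\{0,1\}^k$, take $z=u/(2\sqrt k)$ and $b=1/(2\sqrt k)$. Multiplying (16) by $4k$ shows that the matrix with entries $(u^Tv-1)^2+1$ has nonnegative rank at most $r$. Its entries are 2 when $u^Tv=0$, and 1 when $u^Tv=1$. Braun, Fiorini, Pokutta and Steurer [11] proved that every nonnegative matrix with this pattern has nonnegative rank $2^{\Omega(k)}$. This gives (b) and completes the proof. ∎

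## 6 Concluding Discussion.

Each ellipsoid $E$ or $E'$ is a convex-quadratic valid inequality, in the sense of [13], for a piece of $\mathcal F$. The piece is described by the original constraints and at most two further ones, $\pi\le0$ and $8N-|G|^2\le0$. By [13, Theorem 2.3], the SDP relaxation of the piece lies between the piece and the ellipsoid. We may therefore substitute these SDP relaxations into the formula and retain (3). For fixed $m$, polynomially many copies of the basic SDP relaxation thus suffice to recover the convex hull up to the tolerance.

The tolerance in (3) measures constraint violation. If an error bound $\mathrm{dist}(x,\mathcal F)\le\kappa\max_k(q_k(x))_+$ holds on $\mathcal F(\epsilon)$, then the relaxation is also within Hausdorff distance $\kappa\epsilon$ of co $\mathcal F$.

Linear inequalities count toward $m$. A quadratic objective function is handled by moving its quadratic part into one more constraint. The relaxation then depends on that quadratic part but not on the linear part. The theorem makes no claim about the convex hull of the matrices $xx^T$ with $x\in\mathcal F$.

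Apart from a net depending only on $m$, the formula is constructed by eigenvalue decompositions and finite enumeration. We have not analyzed the bit lengths of its coefficients, and the exponent $Cm^{15}$ is far too large for computation. By assertions 2 and 3(b), the least $e(m)$ for which $n(1/\epsilon)^{e(m)}$ linear inequalities always suffice lies between $\Omega(\sqrt m/\log m)$ and $O(m^{15})$. Its order remains open.
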